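# An Order Condition for Nonparametric Instrumental Variable Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean regression, $d$ complete instruments identify a function of $d$ endogenous covariates. We show that instrumental variable quantile regression (IVQR) needs $d+1$ in standard designs. Let the instrument move the location and scale of the covariates over a semialgebraic set, and let the errors follow any finite mixture of correlated Gaussian laws. Then the structural quantile function is identified among measurable functions if and only if that set has dimension $d+1$. We obtain corresponding results for Student errors and for topologically generic error laws. Below the threshold there are exactly observationally equivalent structural models, both arbitrarily close to the truth and arbitrarily far from it. In location designs with additive errors, not even the sign of an average quantile effect is identified. The proof uses convex integration and applies to a general class of conditional densities. The equivalent models are in general discontinuous in the covariates. This is unavoidable, since in a class of heavy-tailed designs continuity alone restores global identification.

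## 1 Introduction

When a covariate depends on unobserved determinants of the outcome, regression does not recover its causal effect. The IVQR model of Chernozhukov and Hansen (2005) addresses this problem while letting the effect vary over the outcome distribution. It states that

$$Y=q_0(X,U),\qquad U\sim \mathrm{Unif}(0,1),\qquad U\perp Z. \tag{1}$$

Here $Y\in\mathbb R$ is the outcome, $X\in\mathbb R^d$ the covariate, $Z$ the instrument, and $q_0(x,\cdot)$ is strictly increasing. For $\tau\in(0,1)$, the structural quantile function $f_0=q_0(\cdot,\tau)$ solves

$$\mathcal Tf(z):=\mathbb P(Y\le f(X)\mid Z=z)=\tau. \tag{2}$$

Estimators based on (2) were developed by Horowitz and Lee (2007), Chen and Pouzo (2012) and Gagliardini and Scaillet (2012). Recently, Feng et al. (2026) learned the law of $(X,Y)$ given $Z$ by a diffusion model and fitted (2) over ReLU networks. Under polynomial tails they bounded the excess risk
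$$\mathcal L(f)=\mathbb E\,|\mathcal Tf(Z)-\tau|^2 .$$

Such a bound is informative about $f_0$ only to the extent that (2) determines $f_0$. For mean regression, identification is equivalent to completeness, which holds in Gaussian designs with $d$ instruments (Newey and Powell, 2003). For quantiles with a continuous covariate, much less is known. Chernozhukov and Hansen (2005) require completeness of a whole family of perturbed operators, and later work adopts similar conditions (Beyhum et al., 2022). Chernozhukov, Imbens and Newey (2007) proposed completeness at the truth as a condition for local identification. Chen et al. (2014) corrected that result by restricting deviations to an ellipsoid, and illustrated the need for a restriction in an abstract sequence model. Ai, Chen and Wu (2027) instead allow partial identification. To our knowledge, the published literature does not decide whether (2) has a unique solution even in Gaussian and Student designs.

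In this work, we answer this question over the measurable functions. This is the class in which completeness identifies mean regression, subject to integrability, and it is the closure in probability of the ReLU networks. Like Feng et al. (2026), we start from the joint conditional density. It is a function of $d+1$ variables. If the instrument moves it through only $d$ parameters, then in many designs those parameters can be eliminated. This leaves one differential equation that holds for every $z$, and we use it to build other structural models that fit the data exactly.

Several tools have precedents. Differential operators were used to construct randomized similar tests in curved exponential families by Wijsman (1958); see also Linnik (1968). Dvoretzky, Wald and Wolfowitz (1951) removed randomization under finitely many constraints. We face a continuum of constraints and must preserve monotonicity, so we use convex integration (Nash, 1954) in the form of De Lellis and Székelyhidi (2009). The elimination step is in the spirit of Zeilberger (1990). Our positive results use analytic continuation, as in random coefficient models (Masten, 2018), and ideas from the inverse problem of potential theory (Isakov, 1990).

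### 1.1 Contributions

- We prove a general non-identification theorem for the full model (1). Its hypothesis holds for a broad class of algebraic conditional densities, with light or polynomial tails. It also holds for generic error laws in location designs.
- We prove that one further instrument, acting on the scale of the covariates, gives global identification with no smoothness of $f_0$. Together these results give an exact order condition.
- We prove global identification among all continuous functions in a class of Student designs with $d$ instruments. Hence the first theorem cannot in general produce continuous solutions.

### 1.2 Notations

We write $\mathbf I(\cdot)$ for an indicator, $\mathrm i=\sqrt{-1}$, $\partial_l=\partial/\partial x_l$, and $\mathbf e_1$ for the first coordinate vector. The notation $I\Subset J$ means that $I$ has compact closure in $J$. A *form* is a homogeneous polynomial, and $R^{\rm top}$ is the homogeneous part of highest degree of a polynomial $R$. Solutions of (2) are identified up to null sets.

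### 1.3 Paper Organization

Section 2 describes the construction. Section 3 states the theorems and outlines their proofs. Section 4 gives examples, and Section 5 concludes. Complete proofs are in the Supplementary Material.

## 2 Method

A *structural function* is a Borel map $q$ such that each $q(x,\cdot)$ is an increasing bijection from $(0,1)$ to $\mathbb R$. Let $\mathcal Q$ be the set of structural functions for which $q(X,\cdot)^{-1}(Y)$ is uniform and independent of $Z$. This is the identified set of model (1). If $q\in\mathcal Q$, then $q(\cdot,\tau)$ solves (2) for every $\tau$.

For measurable $f$, define its *rank function* $h_f(x)=q_0(x,\cdot)^{-1}(f(x))$. It is the probability that the outcome falls below $f(x)$ when the covariate is set to $x$. We have $h_{f_0}\equiv\tau$ and $\mathcal Tf(z)=\mathbb P(U\le h_f(X)\mid Z=z)$. Let $p(x,u\mid z)$ be the conditional density of $(X,U)$.

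**Stage I: Finding functions that the instrument cannot see.** Call $g(x,u)$ a *null function* if $g$ and $\partial_ug$ are bounded and continuous, and
$$\iint g(x,u)\,p(x,u\mid z)\,dx\,du=0\quad\text{for every }z.$$
For example, let $X=Z+\sqrt{2U}\,\eta$ with $\eta$ an independent standard Gaussian vector. Then $\partial_up=\Delta_xp$ for all $z$. For smooth compactly supported $a$ and $b$, integration by parts shows that
$$-j^{-2}(\Delta_x+\partial_u)\big[a(x)b(u)\cos(jx_1)\big]=a(x)b(u)\cos(jx_1)+O(1/j)$$
is null. So a fast oscillation in $x$ becomes exactly null after a small correction.

**Stage II: Removing randomization.** Fix an open interval $J\subseteq(0,1)$ and an increasing $C^1$ diffeomorphism $\psi:J\to\mathbb R$. Let $H$ be the distribution function of $\mathrm{Unif}(-1,1)$. Adding independent noise with law $H$ to $\psi(U)$ gives another error term independent of $Z$. It is not a structural error, because it is not a function of $(X,Y)$. We will replace the noise by oscillations in $X$. Put
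$$\mathcal B=\{(u,r)\in J\times\mathbb R:|r-\psi(u)|<1\},\qquad D_1=-\frac{\partial_u}{\psi'(u)}-\frac12\partial_r,\qquad D_2=\frac{\partial_u}{\psi'(u)}+2\partial_r .$$
A *relaxed model* is a function on $\mathbb R^d\times J\times\mathbb R$ of the form
$$\varphi(x,u,r)=H(r-\psi(u))+\sum_{l=1}^{L}g_l(x,u)c_l(r),\qquad \inf_{\mathbb R^d\times\mathcal B}D_i\varphi>0\quad(i=1,2). \tag{3}$$
Here $g_l$ is null and vanishes for $u\notin I_l$, $c_l\in C_c^\infty(I_l')$, and $I_l\times I_l'\Subset\mathcal B$ is an open rectangle. The sum may be empty, since $D_1$ and $D_2$ of the first term equal $1/4$ and $1/2$ on $\mathcal B$.

Because $\partial_r=\frac23(D_1+D_2)$, each $\varphi(x,u,\cdot)$ is a distribution function. Moreover, for all $z$,
$$\iint_{\mathbb R^d\times J}\varphi(x,u,r)\,p(x,u\mid z)\,dx\,du=G(r):=\int_JH(r-\psi(u))\,du. \tag{4}$$
The function $G$ is an increasing bijection from $\mathbb R$ to $(0,|J|)$. For $\tau\in J$, set $r_\tau=G^{-1}(\tau-\inf J)$.

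Fix a probability measure $\mathsf m$ equivalent to Lebesgue measure on $\mathbb R^d\times J\times\mathbb R$. The remaining randomization is measured by $\mathcal E(\varphi)=\int\varphi(1-\varphi)\,d\mathsf m$. The construction adds null oscillations to $\varphi$ repeatedly, so that $\mathcal E$ tends to zero.

## 3 Theory

**Assumption 3.1.** Model (1) holds with a structural function $q_0$, and $(X,U)$ has a density given $Z=z$ for every $z$.

**Assumption 3.2.** There are an open interval $J\subseteq(0,1)$, an open set $\mathcal X\subseteq\mathbb R^d$ with null complement, and vectors $\omega_j$ with $\|\omega_j\|\to\infty$, with the following property. For every open interval $I\Subset J$, $a\in C_c^\infty(\mathcal X)$ and $b\in C_c^\infty(I)$, there are null functions $g_j$ that vanish for $u\notin I$ and satisfy
$$\big\|\partial_u\big[g_j-a(x)b(u)\cos(\omega_j^\top x)\big]\big\|_\infty\to0 .$$

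**Assumption 3.3.** $X=\pi(Z)+s(Z)V$ with $s>0$, where $(V,U)$ is independent of $Z$ and has density $k$. We write $\mathcal S$ for the support of $(\pi(Z),s(Z))$ in $\mathbb R^d\times(0,\infty)$.

**Remark 3.1.** Assumption 3.2 is the outcome of Stage I, and Theorems 3.2 and 3.3 derive it from primitive conditions. Assumption 3.3 restricts only the process generating the data. A competing $f$ need satisfy nothing beyond (2). This differs from control variable methods (Imbens and Newey, 2009), which impose joint independence on every candidate model.

**Theorem 3.1 (Non-identification).** *Suppose Assumptions 3.1 and 3.2 hold. Fix $\tau\in J$ and $\varepsilon>0$. Each of the following is achieved by some $f=q(\cdot,\tau)$ with $q\in\mathcal Q$.*

*(a) $\sup_x|h_f(x)-\tau|\le\varepsilon$ and $\mathbb P(f(X)\ne f_0(X))>1-\varepsilon$.*

*(b) If $J=(0,1)$ and $M>0$ is given, then $\mathbb P(|f(X)-f_0(X)|>M)>1-\varepsilon$.*

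*(c) Suppose that $J=(0,1)$, that Assumption 3.3 holds with constant $s$, and that $q_0(x,u)=f_0(x)+e(u)$ for a $C^1$ diffeomorphism $e$. Let $w\in L^1(\mathbb R^d)$ be nonzero and compactly supported with $\int w=0$, and let $t\in\mathbb R$. Then $f-f_0$ is bounded and $\left|\int w\,(f-f_0)-t\right|<\varepsilon$.*

We consider two classes of error laws. The law is a *correlated mixture* if $U=F_\epsilon(\epsilon)$ and $(V,\epsilon)$ is a finite mixture of nondegenerate Gaussian or multivariate Student laws, each with a nonzero $(V,\epsilon)$ block in its scale matrix. Second, for fixed $c>0$, let $\mathcal K$ be the set of densities $k$ of $(V,U)$ with uniform $U$ and $\mathbb Ee^{c\|V\|}<\infty$. It is complete under the metric $\iint e^{c\|v\|}|k-k'|$.

Our positive conclusion is the following property, for every $\tau$ and all measurable $f_n$:

$$\mathcal L(f_n)\to0\quad\Longrightarrow\quad\int w\,h_{f_n}\to\tau\ \text{ for every probability density $w$ on }\mathbb R^d. \tag{ID}$$

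Taking $f_n=f$ shows that, under (ID), $f_0$ is the only measurable solution of (2).

**Theorem 3.2 (Order condition).** *Suppose Assumptions 3.1 and 3.3 hold.*

*(A) Let the error law be a correlated mixture.*

1. *If $\mathcal S$ has an interior point, then (ID) holds.*
2. *Let $\mathcal S$ lie in the zero set of a nonzero polynomial. If $d\ge2$ and some component is Student, assume also that $s$ is constant. Then Assumption 3.2 holds with $J=(0,1)$.*

*(B) Let $k\in\mathcal K$.*

1. *If $\mathcal S\supseteq\mathbb R^d\times(s_0,s_1)$ for some $s_0<s_1$, then (ID) holds.*
2. *For every $k$ in a dense $G_\delta$ subset of $\mathcal K$, Assumption 3.2 holds with $J=(0,1)$ whenever $s$ is constant.*

*In particular, for correlated Gaussian mixtures and semialgebraic $\mathcal S$, the function $f_0$ is identified if and only if $\dim\mathcal S=d+1$. For $d=1$ this holds for all correlated mixtures.*

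**Remark 3.2 (What the excess risk controls).** Under (ID), vanishing excess risk gives correct average counterfactual coverage on every region of covariate space, however irregular the estimator is. In the setting of Theorem 3.1(c), even zero excess risk is compatible with either sign and any size of a weighted average derivative, or of a contrast between two regions. Imposing (2) at all quantile levels with non-crossing curves does not help, because each $q\in\mathcal Q$ satisfies these constraints.

The next result needs no additive first stage. Consider terms of the two types
$$\text{(E)}\quad c(z)A(x,u)\exp P(x,u,\theta(z)),\qquad\qquad\text{(P)}\quad c(z)A(x,u)\,Q(x,u,\theta(z))^{-\alpha/2}.$$
Here $\alpha>0$ and $\theta(z)\in\mathbb R^m$. In the variable $\theta$, $P$ is a polynomial and $Q$ is a form of positive degree that is positive at each $\theta(z)$. Their coefficients and $A$ are real analytic in $(x,u)$.

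A term is *nondegenerate* at a point if, for some finite list $\mathcal R$ of real polynomials vanishing on the range of $\theta(\cdot)$, the following forms have no common zero in $\mathbb C^m\setminus\{0\}$ at that point.

- For type (E): the top forms of the members of $\mathcal R$ and of those of $\partial_2P,\dots,\partial_dP,\partial_uP$ that depend on $\theta$. Degrees are computed on a neighbourhood of the point.
- For type (P): $Q,\partial_2Q,\dots,\partial_dQ,\partial_uQ$ and the members of $\mathcal R$, which must be forms.

**Theorem 3.3 (Algebraic designs).** *Let $J$ be an open interval and let $\mathcal X$ be open with null complement. Suppose that on $\mathcal X\times J$ the density $p(x,u\mid z)$ is a finite sum of terms of types (E) and (P), each nondegenerate at every point. Then Assumption 3.2 holds.*

**Remark 3.3 (Where the threshold comes from).** In type (E) with $\mathcal R$ empty, there are $d$ forms in $m$ variables. Generic forms have no common nonzero root when $m\le d$, and they always have one when $m\ge d+1$. Some nondegeneracy is needed, because a complete design with exogenous $X$ is identified.

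**Theorem 3.4 (Continuity under polynomial tails).** *Suppose Assumption 3.1 holds with $q_0$ continuous, and*
$$X=\pi(Z)+\mu(U)+\sigma(U)\eta .$$
*Here $\eta$ is independent of $(U,Z)$ with density proportional to $(1+\|\eta\|^2)^{-(d+\nu)/2}$, for an integer $\nu\ge1$. Let $\mu$ be bounded and continuous. Let $\sigma\in C^1$, with $\sigma$, $1/\sigma$ and $1/\sigma'$ positive and bounded. If the support of $\pi(Z)$ has an interior point, then $f_0$ is the only continuous solution of (2). If $\mu$ and $\sigma$ are also analytic, then Assumption 3.2 nevertheless holds with $J=(0,1)$.*

### 3.1 Proof sketch

Theorem 3.1 rests on two lemmas, both under Assumptions 3.1 and 3.2. The first reduces the randomization while barely changing any prescribed averages. Inner products are taken in $L^2(\mathsf m)$.

**Lemma 3.1.** *Given a relaxed model $\varphi$, $\varepsilon>0$ and finitely many $v\in L^2(\mathsf m)$, there is a relaxed model $\tilde\varphi$ with $|\langle\tilde\varphi-\varphi,v\rangle|\le\varepsilon$ for each $v$, and $\mathcal E(\tilde\varphi)\le\mathcal E(\varphi)-\mathcal E(\varphi)^2/200$.*

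The second says that every relaxed model is a limit of exact ones.

**Lemma 3.2.** *For every relaxed model $\varphi$ there are $q_n\in\mathcal Q$ with the following property. For each $\tau\in J$, the rank function $h_n$ of $q_n(\cdot,\tau)$ takes values in $J$, satisfies $|\psi(h_n)-r_\tau|\le1$, and*
$$\mathbf I(u\le h_n(x))\to\varphi(x,u,r_\tau)\quad\text{weak-star in }L^\infty(\mathbb R^d\times J).$$

We verify Assumption 3.2 by one of two criteria.

**Lemma 3.3.** *Suppose each point of $\mathcal X\times J$ has a neighbourhood on which every $p(\cdot\mid z)$ is smooth and solves*
$$\partial_1^np+\sum_{l<n}A_l\,\partial_1^lp=0. \tag{5}$$
*Here the $A_l$ are differential operators in $(x_2,\dots,x_d,u)$, with smooth coefficients depending on $(x,u)$ but not on $z$. Then Assumption 3.2 holds.*

**Lemma 3.4.** *Suppose Assumption 3.3 holds with $s\equiv1$, and put $\ell_\xi(\gamma)=\mathbb E[e^{\mathrm i\xi^\top V}\gamma(U)]$. Let $\|\omega_j\|\to\infty$. Suppose that for all $I\Subset J$ and $b\in C_c^\infty(I)$ there are complex $\gamma_{j,\xi}\in C_c^\infty(I)$, measurable in $\xi$ for $\|\xi-\omega_j\|\le j$, with*
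$$\ell_\xi(\gamma_{j,\xi})=0,\qquad \sup_\xi\|\gamma_{j,\xi}'-b'\|_\infty\to0 .$$
*Then Assumption 3.2 holds with $\mathcal X=\mathbb R^d$.*

Elimination of $z$ gives (5) in algebraic designs, and a category argument gives the hypothesis of Lemma 3.4 for generic laws. Property (ID) follows by continuing (2) analytically to $s=0$, where the covariate is exogenous. For Theorem 3.4, we write $\mathcal Tf$ as a Newtonian potential in a space of higher dimension.

## 4 Examples

**Gaussian and Student designs.** Let $Y=f_0(X)+\epsilon$ and $X=\pi(Z)+V$, where $(V,\epsilon)$ is a correlated Gaussian or Student vector independent of $Z$, with $\mathbb P(\epsilon\le0)=\tau$. Suppose the support of $\pi(Z)$ has an interior point. For bounded $g$, the function $\mathbb E[g(a+V)\mid U=u]$ is analytic in $a$, and the conditional characteristic function of $V$ has no zeros. By Wiener's Tauberian theorem, bounded completeness holds at every quantile level.

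Yet all three parts of Theorem 3.1 apply. In particular, $f_0$ is not identified in any sup-norm ball, so the restriction of Chen et al. (2014) cannot be replaced by such a ball. If $\pi$ and $f_0$ are smooth and bounded with bounded derivatives, the Student design also satisfies the polynomial envelope condition of Feng et al. (2026).

**Stable noise.** Let $X=\pi(Z)+\sigma(U)\eta$, with $\eta$ independent of $(U,Z)$ and $\mathbb Ee^{\mathrm i\xi^\top\eta}=e^{-\|\xi\|^\alpha}$, $0<\alpha\le2$. Let $\sigma>0$ be smooth with $\sigma'\ne0$. Integration by parts shows that
$$\gamma_\xi=b-\|\xi\|^{-\alpha}\big(b/(\sigma^\alpha)'\big)'$$
satisfies $\ell_\xi(\gamma_\xi)=0$. Lemma 3.4 applies with $\omega_j=2j\mathbf e_1$. Thus endogeneity through scale alone destroys identification here.

## 5 Conclusion

In standard designs, the quantile restriction identifies a function of $d$ covariates when the instrument varies in $d+1$ directions. With only $d$ directions it fails, even under completeness and even when all quantile levels are used. Identification must then come from restrictions on the function class, and Theorem 3.4 gives a case where continuity is enough. We have not classified the designs in which continuity suffices. We have also not treated Student errors with $d\ge2$ when a nonconstant scale is algebraically tied to the location.

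## Supplementary Material

### A. Proof of Lemma 3.1

Let $E=\mathcal E(\varphi)>0$, and let $c_0>0$ be a lower bound for both $D_i\varphi$ on $\mathbb R^d\times\mathcal B$. Choose $\Theta\in C_c^\infty(0,1)$, $\chi_1\in C_c^\infty(\mathcal X)$ and $\chi_2\in C_c^\infty(\mathbb R)$, all with values in $[0,1]$, such that $|\Theta'|\le1/2$ and $|\chi_2'|\le c_0/8$. Put
$$\phi=\chi_1(x)\chi_2(r)\Theta(\varphi).$$
Take $\Theta$ uniformly close to $t(1-t)/4$ and the cutoffs equal to one on large sets. Then $\int\phi\,d\mathsf m\ge E/8$, so $\|\phi\|^2\ge E^2/64$.

The function $\varphi$ is continuous and equals $0$ or $1$ off $\mathbb R^d\times\mathcal B$. Hence $\phi$ has compact support in $\mathcal X\times\mathcal B$. Also $|D_i\phi|\le\frac12D_i\varphi+c_0/4$, so
$$D_i\varphi-|D_i\phi|\ge c_0/4\quad\text{on }\mathbb R^d\times\mathcal B. \tag{6}$$

We can approximate $\phi$ uniformly, together with its first derivatives in $(u,r)$, by finite sums $\sum_la_l(x)b_l(u)c_l(r)$. Here $a_l\in C_c^\infty(\mathcal X)$, $b_l\in C_c^\infty(I_l)$ and $c_l\in C_c^\infty(I_l')$, and all rectangles $I_l\times I_l'$ lie in one compact subset of $\mathcal B$. To see this, use a partition of unity subordinate to small boxes, mollify, and approximate by polynomials times product cutoffs.

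Apply Assumption 3.2 to each $a_lb_l$ to get null functions $g_{l,j}$, and let $g=\sum_lg_{l,j}c_l$. Uniform convergence of the $u$-derivatives implies that of the functions, since they vanish off $I_l$. So for any $\delta>0$ we can arrange that, for all large $j$, the function $g-\phi\cos(\omega_j^\top x)$ and its images under $D_1,D_2$ are bounded by $\delta$. By (6), $\tilde\varphi=\varphi+g$ is a relaxed model if $\delta<c_0/4$.

By the Riemann–Lebesgue lemma, $\phi\cos(\omega_j^\top x)$ tends weakly to zero, and its squared norm tends to $\|\phi\|^2/2\ge E^2/128$. Finally,
$$\mathcal E(\tilde\varphi)=E+\langle1-2\varphi,g\rangle-\|g\|^2 .$$
Taking $\delta$ small and then $j$ large proves both claims. ∎

### B. Proof of Lemma 3.2

**Step 1: Strong convergence.** Fix $v_1,v_2,\ldots\in L^2(\mathsf m)$ dense in $L^1(\mathsf m)$, and fix $n$. Starting from $\varphi_0=\varphi$, apply Lemma 3.1 repeatedly so that
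$$|\langle\varphi_{i+1}-\varphi_i,v\rangle|\le2^{-i}/n\quad\text{for }v\in\{v_1,\dots,v_n,\varphi_0,\dots,\varphi_i\}.$$
Then $\mathcal E(\varphi_i)\to0$. For $l>i$ we have $|\langle\varphi_l-\varphi_i,\varphi_i\rangle|\le2^{1-i}$, and therefore
$$0\le\|\varphi_l-\varphi_i\|^2\le\|\varphi_l\|^2-\|\varphi_i\|^2+2^{2-i}.$$
It follows that the bounded sequence $\|\varphi_i\|^2$ converges, and then that $(\varphi_i)$ is Cauchy. Its limit $\varphi_\infty$ has $\mathcal E(\varphi_\infty)=0$, so it is $\{0,1\}$-valued almost everywhere. Also
$$|\langle\varphi_\infty-\varphi,v_l\rangle|\le2/n\quad(l\le n). \tag{7}$$
Pass to a subsequence that converges almost everywhere.

**Step 2: Monotonicity.** Let
$$\rho_i(x,u)=\psi(u)+1-\int_{\psi(u)-1}^{\psi(u)+1}\varphi_i(x,u,r)\,dr$$
be the mean of the distribution $\varphi_i(x,u,\cdot)$. Each quantile of this distribution has $u$-derivative $-\partial_u\varphi_i/\partial_r\varphi_i$, which lies between $\psi'/2$ and $2\psi'$ by (3). Averaging over quantiles gives
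$$|\rho_i-\psi|\le1,\qquad\frac12\le\frac{\rho_i(x,u')-\rho_i(x,u)}{\psi(u')-\psi(u)}\le2\quad(u\ne u'). \tag{8}$$
The $\rho_i$ converge almost everywhere. By (8), for almost every $x$ they converge at every $u$. Call the limit $\rho$, and set $\rho(x,\cdot)=\psi$ for the remaining $x$. Then $\rho$ is Borel and satisfies (8), so each $\rho(x,\cdot)$ is an increasing bijection from $J$ to $\mathbb R$. A $\{0,1\}$-valued limit of distribution functions is a step function, so $\varphi_\infty=\mathbf I(\rho(x,u)\le r)$ almost everywhere.

**Step 3: Independence.** Fix $z$. Dominated convergence in (4) gives
$$\mathbb P\big(U\in J,\ \rho(X,U)\le r\mid Z=z\big)=G(r)$$
for almost every $r$, and hence for every $r$ by right continuity. Define $\tilde u(x,u)=\inf J+G(\rho(x,u))$ for $u\in J$, and $\tilde u(x,u)=u$ otherwise. Then $\tilde u(X,U)$ is uniform given $Z=z$, and $\tilde u(x,\cdot)$ is an increasing bijection of $(0,1)$. Thus
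$$q_n(x,\cdot)=q_0(x,\cdot)\circ\tilde u(x,\cdot)^{-1}$$
belongs to $\mathcal Q$. Write $\rho^{(n)}$ for the function $\rho$ just built. The rank function of $q_n(\cdot,\tau)$ is determined by $\rho^{(n)}(x,h_n(x))=r_\tau$. By (8), $|\psi(h_n)-r_\tau|\le1$.

**Step 4: A fixed level.** By (7), $\mathbf I(\rho^{(n)}\le r)\to\varphi$ weak-star in $(x,u,r)$. For $0\le v\in L^1(\mathbb R^d\times J)$, the nondecreasing functions $r\mapsto\iint v\,\mathbf I(\rho^{(n)}\le r)$ therefore converge weakly to the continuous function $r\mapsto\iint v\,\varphi(\cdot,\cdot,r)$. Hence they converge at every $r$, including $r_\tau$. ∎

### C. Proof of Theorem 3.1

Apply Lemma 3.2 to $\varphi=H(r-\psi(u))$, and test against the density of $X$ times a function of $u$. This shows that $\psi(h_n(X))$ converges in law to $\mathrm{Unif}(r_\tau-1,r_\tau+1)$.

**(a)** Replace $J$ by $J\cap(\tau-\varepsilon,\tau+\varepsilon)$. The limit law has no atoms, so $\mathbb P(h_n(X)=\tau)\to0$.

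**(b)** Choose a compact interval $J_0\subset(0,1)$ such that $[f_0(X)-M,f_0(X)+M]\subseteq q_0(X,J_0)$ with probability greater than $1-\varepsilon/2$. Choose $\psi$ so that $\psi(J_0)$ has length less than $\varepsilon$. Then $\mathbb P(h_n(X)\in J_0)<\varepsilon/2$ for large $n$.

**(c)** Absorb $s$ into $V$. The function $\hat w(\xi)=\int w(x)e^{\mathrm i\xi^\top x}dx$ is analytic and not identically zero. So there is $\xi$ near zero with $\hat w(\xi)\ne0$ and $\mathbb Ee^{\mathrm i\xi^\top V}\ne0$.

Take $\psi=e/M$ with $M$ large. Since $\mathbb EH(r_\tau-e(U)/M)=\tau$, we have $r_\tau\to2\tau-1$ as $M\to\infty$. Fix $\delta>0$ with $2\delta<1-|2\tau-1|$. Choose $\gamma_1,\gamma_2\in C_c^\infty(-\delta,\delta)$ with $\int\gamma_1=1$, $\int\gamma_2=0$ and $\gamma_2(0)=1$. Put
$$\gamma_M=\gamma_1-\frac{\ell_\xi(\gamma_1\circ\psi)}{\ell_\xi(\gamma_2\circ\psi)}\,\gamma_2 .$$
The denominator tends to $\mathbb Ee^{\mathrm i\xi^\top V}$, so $\gamma_M$ stays bounded in $C^1$. Also $\int\gamma_M=1$ and $\ell_\xi(\gamma_M\circ\psi)=0$. Hence
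$$g_1(x,u)=\frac tM\,\mathrm{Re}\big[e^{\mathrm i\xi^\top x}\gamma_M(\psi(u))/\hat w(\xi)\big]$$
is null. Let $c_1$ be smooth, supported strictly within $\delta$ of $2\tau-1$, and equal to one near that point. Since $D_i(g_1c_1)=O(1/M)$, we may fix $M$ so that $\varphi=H(r-\psi(u))+g_1c_1$ is a relaxed model and $c_1(r_\tau)=1$.

Apply Lemma 3.2 and let $f_n=q_n(\cdot,\tau)$. Then
$$f_n-f_0=M\psi(h_n)=M(r_\tau-1)+M\int_{r_\tau-1}^{r_\tau+1}\mathbf I(\zeta\le\psi(h_n))\,d\zeta ,$$
which is bounded. Terms that do not depend on $x$ integrate to zero against $w$. Therefore
$$\int w\,(f_n-f_0)\to M\iint w(x)\,g_1(x,\psi^{-1}(\zeta))\,d\zeta\,dx=t.\qquad∎$$

### D. Proofs of Lemmas 3.3 and 3.4

For Lemma 3.3, use a partition of unity to write $ab$ as a finite sum of smooth functions $\phi$, each supported in a neighbourhood where an equation (5) holds. Let $\Lambda^*$ be the formal adjoint of the operator in that equation. Integration by parts shows that
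$$\mathrm{Re}\big[(-\mathrm ij)^{-n}\Lambda^*(\phi\,e^{\mathrm ijx_1})\big]$$
is null. It is supported in $\operatorname{supp}\phi$. Only the leading term of $\Lambda^*$ has $n$ derivatives in $x_1$, so it equals $\phi\cos(jx_1)+O(1/j)$, and the same estimate holds after applying $\partial_u$. Sum over the pieces and take $\omega_j=j\mathbf e_1$. ∎

For Lemma 3.4, write $a(x)=\int\check a(\xi)e^{\mathrm i\xi^\top x}d\xi$ and set
$$g_j(x,u)=\mathrm{Re}\int_{\|\xi-\omega_j\|\le j}\check a(\xi-\omega_j)\,e^{\mathrm i\xi^\top x}\gamma_{j,\xi}(u)\,d\xi .$$
This is null, because $\mathbb E[e^{\mathrm i\xi^\top X}\gamma(U)\mid Z=z]=e^{\mathrm i\xi^\top\pi(z)}\ell_\xi(\gamma)$. The error in Assumption 3.2 is at most
$$\|\check a\|_1\sup_\xi\|\gamma_{j,\xi}'-b'\|_\infty+\|b'\|_\infty\int_{\|\xi\|>j}|\check a|\to0.\qquad∎$$

### E. Proof of Theorem 3.3

Fix a point of $\mathcal X\times J$. The ring $\mathcal O$ of germs of real analytic functions at that point is Noetherian. Adjoining a derivation to a left Noetherian ring preserves this property (McConnell and Robson, 2001, Theorem 1.2.9). So $\mathcal D=\mathcal O[\partial_2,\dots,\partial_d,\partial_u]$ is left Noetherian.

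Consider families, indexed by $z$, of analytic functions on a common neighbourhood of the point. Call a family *finite* if its germ lies in a finitely generated $\mathcal D$-module of such germs that is stable under $\partial_1$. Sums of finite families are finite.

If $p$ is finite, the increasing chain of submodules $\sum_{l\le n}\mathcal D\,\partial_1^lp$ stabilizes. This gives (5) with analytic coefficients, and by the identity theorem it holds on one ball for all $z$. Conversely, a family satisfying such an equation is finite, because $\partial_1\mathcal D\subseteq\mathcal D\partial_1+\mathcal D$. By Lemma 3.3, it suffices to show that each nondegenerate term is finite.

Let $F_1,\dots,F_K\in\mathcal O[\theta]$ be the forms in the definition of nondegeneracy. By the Nullstellensatz, there is $N\ge1$ such that $(B_i)\mapsto\sum B_iF_i$ maps onto the forms of degree $N$ at the given point. This is a linear map between finite-dimensional spaces, with analytic entries, so it has an analytic right inverse nearby. Multiplying by monomials, every form in $\mathcal O[\theta]$ of degree at least $N$ is a combination of the $F_i$ with homogeneous coefficients in $\mathcal O[\theta]$. Below, $i$ ranges over $\{2,\dots,d,u\}$.

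**Type (E).** Take the module of families $c(z)Be^P$ with $B\in\mathcal O[\theta]$, evaluated at $\theta(z)$. It is stable under $\partial_1$. If $\deg B\ge N$, write
$$B^{\rm top}=\sum_iB_i(\partial_iP)^{\rm top}+\sum_{R\in\mathcal R}B_RR^{\rm top},$$
using only those $\partial_iP$ of positive degree. Then
$$Be^P-\sum_i\partial_i(B_ie^P)-\sum_RB_RR\,e^P=\tilde Be^P,\qquad\deg\tilde B<\deg B .$$
Since $R(\theta(z))=0$, induction shows that the monomials of degree below $N$ generate the module over $\mathcal D$.

**Type (P).** Say that $c(z)BQ^{-\alpha/2-j}$ has level $j$ if $B$ is a form of degree $j\deg Q$. These families span a $\mathcal D$-module stable under $\partial_1$. If $j\deg Q\ge N$, write $B=B_0Q+\sum_iB_i\,\partial_iQ+\sum_RB_RR$. The first term contributes a family of level $j-1$, and the last contributes zero. For the others,
$$\Big(\frac\alpha2+j-1\Big)B_i(\partial_iQ)\,Q^{-\alpha/2-j}=(\partial_iB_i)\,Q^{-\alpha/2-j+1}-\partial_i\big(B_iQ^{-\alpha/2-j+1}\big).$$
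So level $j$ lies in the $\mathcal D$-span of level $j-1$, and the module is finitely generated. ∎

### F. Proof of Theorem 3.2

**Parts (A1) and (B1).** We first show that for bounded measurable $g$,
$$\mathbb E[g(X,U)\mid Z]=0\quad\Longrightarrow\quad\int_0^1g(x,u)\,du=0\ \text{ for almost every }x. \tag{9}$$
Let $m(a,s)=\mathbb Eg(a+sV,U)$. It is continuous for $s>0$, since translations and dilations act continuously on $L^1$. Hence it vanishes on $\mathcal S$. Let $\Lambda$ have a smooth Fourier transform supported in a ball of radius $R$, and put
$$M(s)=\mathbb E\int g(x,U)\Lambda(x-sV)\,dx .$$
Then $M$ is continuous on $\mathbb R$, and $M(s)=\int\Lambda(a)m(a,s)\,da$ for $s>0$. Such $\Lambda$ are dense in $L^1$, so (9) follows once $M(0)=0$.

In case (B1), $M$ vanishes on $(s_0,s_1)$. The Paley–Wiener bound $\int|\Lambda(x+\mathrm iy)|\,dx\le Ce^{R\|y\|}$ makes $M$ holomorphic in the strip $|\mathrm{Im}\,s|<c/R$. Thus $M(0)=0$.

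In case (A1), each component has density proportional to $e^{-Q/2}$ or $Q^{-\alpha/2}$, where $Q(v,e)$ is one plus a shifted positive definite quadratic form. If complex $(a,s)$ is close enough to a real $(a_*,s_*)$ with $s_*>0$, then for all real $(x,e)$,
$$\mathrm{Re}\,Q\big((x-a)/s,\,e\big)\ge\tfrac12\,Q\big((x-a_*)/s_*,\,e\big).$$
This gives an integrable bound, so $m$ is real analytic on $\mathbb R^d\times(0,\infty)$. It vanishes on an open set and therefore everywhere. Letting $s\downarrow0$ gives $M(0)=0$.

Now let $\mathcal L(f_n)\to0$, and let $g$ be a weak-star subsequential limit of $\mathbf I(u\le h_{f_n}(x))-\tau$. Along that subsequence, $\mathcal Tf_n(z)-\tau\to\mathbb E[g(X,U)\mid Z=z]$ for each $z$. So $g$ satisfies the hypothesis of (9). Hence $h_{f_n}\to\tau$ weak-star, which is (ID).

**Part (A2).** In each component, the conditional centre of $V$ given $\epsilon=e$ is $v_0+\beta e$ with $\beta\ne0$. Choose linear coordinates for $x$ in which $\beta_1\ne0$ for every component. Put $\lambda=1/s(z)$ and $\kappa=\pi(z)/s(z)$. After discarding a null set of $z$, we have $R(\lambda,\kappa)=0$ for a polynomial $R$ of degree $N\ge1$. Let
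$$\mathcal X=\{x:R^{\rm top}(1,x)\ne0\},$$
which is open with null complement. By Section E, it suffices to show that each component is finite at each point of $\mathcal X\times(0,1)$. We may use $e$ in place of $u$, since they differ by an analytic diffeomorphism.

*Gaussian components.* Temporarily change $x$ linearly so that the conditional covariance is the identity and $\beta=\beta_0\mathbf e_1$. Up to factors depending only on $z$ or only on $e$, the component is
$$\mathsf k=K(v),\qquad K(v)=e^{-\|v\|^2/2},\qquad v=\lambda x-\kappa-v_0-\beta_0e\,\mathbf e_1 .$$
For a multi-index $\gamma=(\gamma_1,\gamma')$ and an integer $l$ with $|\gamma'|\le l\le|\gamma|$, the chain rule gives
$$\lambda^l(\partial^\gamma K)(v)=(-\beta_0)^{l-|\gamma|}\,\partial_1^{\,l-|\gamma'|}\,\partial_{x'}^{\gamma'}\,\partial_e^{|\gamma|-l}\,\mathsf k , \tag{10}$$
where $x'=(x_2,\dots,x_d)$. The operator on the right is free of $z$ and has order $l$ in $x$.

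Substituting $\kappa=\lambda x-v_0-\beta_0e\,\mathbf e_1-v$ into $R$ gives
$$0=\sum_{j=0}^N\lambda^jR_j(x,e,v),\qquad\deg_vR_j\le N-j,\qquad R_N=R^{\rm top}(1,x).$$
Multiply this by $\lambda^N\partial_{v_1}^{2N}K$. The Hermite recurrence is
$$v_i\,\partial^\gamma K=-\partial^{\gamma+\mathbf e_i}K-\gamma_i\,\partial^{\gamma-\mathbf e_i}K .$$
It writes $R_j\,\partial_{v_1}^{2N}K$ as a combination of functions $\partial^\gamma K$ with $|\gamma'|\le N-j$ and $|\gamma|\ge N+j$, with coefficients polynomial in $(x,e)$. So (10) applies with $l=N+j$, and
$$R^{\rm top}(1,x)\,\partial_1^{2N}\mathsf k+(\text{terms of order below $2N$ in }x)=0 .$$
In the original coordinates, the leading operator is a nonzero multiple of $R^{\rm top}(1,x)(\beta^\top\nabla_x)^{2N}$. Since $\beta_1\ne0$, this is an equation (5) with analytic coefficients over $\mathcal X$.

*Student components with constant $s$.* Absorb $s$ into $V$. Completing the square gives a term of type (P) with
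$$Q=\theta_0(\sigma^2+t^\top\Sigma^{-1}t)-2\vartheta^\top\Sigma^{-1}t+\theta_\infty,\qquad(\theta_0,\vartheta,\theta_\infty)(z)=(1,\pi,\pi^\top\Sigma^{-1}\pi).$$
Here $t=x-\mu(u)$, $\Sigma$ is positive definite, and $\mu$ and $\sigma>0$ are analytic in $u$ with $(\mu_1',\sigma')\ne0$ everywhere. Let $\mathcal R$ consist of $R_*=\theta_0\theta_\infty-\vartheta^\top\Sigma^{-1}\vartheta$. With $y=\Sigma^{-1}(\theta_0t-\vartheta)$,
$$\nabla_xQ=2y,\qquad\partial_uQ=2\theta_0\sigma\sigma'-2\mu'^\top y,\qquad\theta_0Q=\theta_0^2\sigma^2+y^\top\Sigma y+R_* .$$
At a common complex zero we have $y_2=\dots=y_d=0$, $\mu_1'y_1=\theta_0\sigma\sigma'$ and $\Sigma_{11}y_1^2=-\theta_0^2\sigma^2$. Hence $\theta_0^2\sigma^2(\mu_1'^2+\Sigma_{11}\sigma'^2)=0$. This forces $\theta_0=0$, then $y=0$, $\vartheta=0$ and $\theta_\infty=0$. The term is nondegenerate.

*Student components with $d=1$.* Take $\theta(z)=(1,\lambda,\kappa)$ and
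$$Q=\theta_0^2\sigma^2+v^2,\qquad v=\lambda x-\kappa-\mu\theta_0 .$$
Let $\mathcal R$ consist of the homogenization of $R$. Since $\partial_uQ=2\theta_0(\theta_0\sigma\sigma'-\mu'v)$, the same calculation gives $\theta_0=v=0$ at a common zero. Then $\kappa=\lambda x$ and $\lambda^NR^{\rm top}(1,x)=0$. For $x\in\mathcal X$ this gives $\theta=0$.

**Part (B2).** Rescaling $x$, assume $s\equiv1$. Enumerate the pairs $(I_l,b_l)$, where $I_l\Subset(0,1)$ is an open interval with rational endpoints and $b_l$ runs through a countable $C^1$-dense subset of $C_c^\infty(I_l)$. Define
$$N_l(k,\xi)=\sup\{|\ell_\xi(\gamma)|:\gamma\in C_c^\infty(I_l;\mathbb C),\ \|\gamma'\|_\infty\le1\}.$$
Both $N_l$ and $\ell_\xi(b_l)$ are continuous in $(k,\xi)$. Let $\mathcal G_n$ be the set of $k$ for which some $\omega$ with $\|\omega\|\ge n$ satisfies
$$|\ell_\xi(b_l)|<N_l(k,\xi)/n\quad\text{for all }l\le n\text{ and }\|\xi-\omega\|\le n. \tag{11}$$
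By compactness of the ball, $\mathcal G_n$ is open.

To prove that it is dense, fix $k$ and define $k_\delta$ as follows. With probability $1-\delta$, add independent $N(0,2\delta I_d)$ noise to $V$. With probability $\delta$, draw $V$ from $N(U\mathbf e_1,\delta I_d)$. Then $k_\delta\to k$ in $\mathcal K$ as $\delta\to0$. Under $k_\delta$, for fixed $\delta$,
$$\delta^{-1}e^{\delta\|\xi\|^2/2}\,\ell_\xi(\gamma)=\int\gamma(u)e^{\mathrm iu\xi_1}du+O\big(e^{-\delta\|\xi\|^2/2}\|\gamma\|_\infty\big).$$
Let $\omega=j\mathbf e_1$ and $\|\xi-\omega\|\le n$. For $\gamma=b_l$ the right side is $O(j^{-2})$. For $\gamma=j^{-1}\gamma_0(u)e^{-\mathrm iu\xi_1}$, with $\gamma_0$ a small fixed nonnegative bump in $I_l$, we have $\|\gamma'\|_\infty\le1$ and the right side has exact order $1/j$. Thus (11) holds for large $j$, and $k_\delta\in\mathcal G_n$.

By Baire's theorem, $\bigcap_n\mathcal G_n$ is a dense $G_\delta$ set. Take $k$ in it, with witnesses $\omega_n$. For $l\le n$ and $\|\xi-\omega_n\|\le n$, choose an admissible $\tilde\gamma_\xi$ with $|\ell_\xi(b_l)|<|\ell_\xi(\tilde\gamma_\xi)|/n$. By compactness finitely many choices suffice, so the choice can be made measurable. Then
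$$\gamma_{n,\xi}=b_l-\tilde\gamma_\xi\,\ell_\xi(b_l)/\ell_\xi(\tilde\gamma_\xi)$$
satisfies $\ell_\xi(\gamma_{n,\xi})=0$ and $\|\gamma_{n,\xi}'-b_l'\|_\infty\le1/n$. A diagonal argument extends this to all pairs $(I,b)$, and Lemma 3.4 applies.

Finally, a semialgebraic set of dimension $d+1$ in $\mathbb R^{d+1}$ has an interior point, and one of smaller dimension lies in the zero set of a nonzero polynomial. The last assertion follows from part (A) and Theorem 3.1. ∎

### G. Proof of Theorem 3.4

Assumption 3.2 follows from the Student calculation with constant $s$ in Section F, which used only analyticity and $(\mu_1',\sigma')\ne0$.

Let $f$ be a continuous solution. Then $h=h_f$ is continuous with values in $(0,1)$. Write $(s_0,s_1)$ for the range of $\sigma$, and let $n=d+\nu+2$. For $(t,y)\in\mathbb R^d\times\mathbb R^{\nu+2}$ with $s_0<\|y\|<s_1$, put $u=\sigma^{-1}(\|y\|)$ and
$$\varrho(t,y)=\frac{\mathbf I\big(u<h(t+\mu(u))\big)}{\|y\|\,\sigma'(u)} .$$
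Set $\varrho=0$ elsewhere. This function is bounded and supported in a cylinder.

Let $W=\varrho*\|\cdot\|^{2-n}$ be its Newtonian potential, which converges because $n-2>d$. Then $W\in C^1$, and $\Delta W$ is a negative multiple of $\varrho$ in the sense of distributions. Integrating first in $t$ gives
$$\|\nabla W(t,y)\|\le C\int_{\|y'\|<s_1}\|y-y'\|^{-\nu-1}dy' . \tag{12}$$
The right side is bounded and tends to zero as $\|y\|\to\infty$.

Given $U=u$, the vector $a+\sigma\eta$ has density proportional to $\sigma^\nu(\sigma^2+\|t-a\|^2)^{(2-n)/2}$. Polar coordinates in $y$ therefore give, for a constant $C_0>0$,
$$W(a,0)=C_0\,\mathbb P\big(U\le h(a+\mu(U)+\sigma(U)\eta)\big).$$
By (2), this is constant on an open set of $a$. Since $W$ is harmonic on the tube $\{\|y\|<s_0\}$, it is constant for all $a$.

Fix $i\le d$ and let $D=\partial W/\partial t_i$. On the tube, $D$ is harmonic and radial in $y$. Its local expansion $\sum_jd_j(t)\|y\|^{2j}$ about $y=0$ satisfies
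$$d_0=0,\qquad\Delta d_j+(2j+2)(2j+\nu+2)\,d_{j+1}=0 .$$
Hence $D=0$ on the tube.

Let $\Gamma$ be the set where $s_0<\|y\|<s_1$ and $u=h(t+\mu(u))$, and let $\mathcal A=\{\|y\|\le s_0\}\cup\{\varrho>0\}$. Because $\mu$ is bounded and $h$ is continuous, $h(t+\mu(u))$ stays away from $0$ and $1$ for bounded $t$. So $\Gamma$ is closed and $\mathcal A$ is open. Lowering $u$ while holding $x=t+\mu(u)$ and $y/\|y\|$ fixed shows that $\mathcal A$ is connected and that $\Gamma\subseteq\overline{\mathcal A}$.

Off $\Gamma$, the function $\varrho$ locally depends on $y$ alone, so $D$ is harmonic there. By analyticity $D=0$ on $\mathcal A$, and by continuity $D=0$ on $\Gamma$. Thus $D$ is harmonic wherever it is nonzero, so $|D|$ is subharmonic on $\mathbb R^n$. By (12), its averages over expanding balls tend to zero. Therefore $D\equiv0$.

This holds for every $i$, so $\varrho$ does not depend on $t$. Hence, for almost every $u$, the indicator $\mathbf I(u<h(x))$ is almost everywhere constant in $x$. So $h$ is constant, and (2) gives $h\equiv\tau$. ∎
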